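# The Price of Distance-Threshold Relay Placement on a Random Lattice Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to deploy a wireless network "as you go" is to place a relay whenever the previous node is a fixed distance away. Sinha et al. derived the optimal placement policy on a random North-East lattice path, and observed numerically that a well chosen distance threshold does almost as well. We determine how far this observation holds. The hop cost may be any positive, increasing, convex function of the squared distance, and each relay has a fixed price. Let $T$ be the mean number of steps in a hop of the optimal policy. We prove that the worst-case ratio of the cost of the best distance threshold to the optimal cost is $1+(c_*+o(1))/T$ as $T\to\infty$. Here $c_*\approx0.727$ is the probability that the fractional part of $Z^2/2$ is less than $\sqrt2-1$, for a standard normal $Z$. Over all instances the ratio is bounded, but it can exceed $1.51$. For a fixed path-loss exponent $\eta\ge2$ it is $1+O(T^{-2})$. If the relay price is replaced by a budget on the expected number of relays, the ratio can grow exponentially in $\eta$.

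## I. Introduction

A person who walks into an unfamiliar building or forest may have to leave behind a chain of wireless relays, deciding where to put each one before seeing the rest of the route. The usual procedure is to monitor the signal from the last node and to place a relay when it becomes weak. Under isotropic propagation this is a *distance-threshold rule*.

Sinha, Chattopadhyay, Naveen, Coupechoux and Kumar [1] solved this problem for a path that takes random North and East steps and has geometric length. Their optimal policy uses both coordinates of the displacement from the last node, and its placement boundary is generally not a circle. In their computations, however, the best circle was almost indistinguishable from it in cost.

This paper asks how much the optimal policy can gain over the best circle. We prove upper bounds on the gain, and construct examples that match the asymptotic bound, including its constant.

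### A. Related Work

Signal-strength thresholds were proposed and tested by Naudts et al. [2] and Souryal et al. [3]. Mondal et al. [4] proved that a distance threshold is optimal on a straight line. On the lattice, [1] proved the optimality of the one-step-look-ahead (OSLA) rule and compared it with distance thresholds numerically, for power-law costs.

Chattopadhyay et al. [5], [6] later studied deployment along a line with shadowing, and also compared optimal policies with heuristics numerically. Mertzios et al. [7] gave competitive ratios for online regenerator placement, a different model in which whole paths arrive as requests. We know of no earlier worst-case bound, upper or lower, for distance thresholds in the model of [1].

Lemma 1 below restates the OSLA theorem and a summation identity of [1]. We also use two classical ideas. One is exponential tilting towards a dominating point [8]. The other comes from nonlinear renewal theory: the overshoot of a lattice walk over a curved boundary depends on the fractional part of the nonlinear term [9]. We prove the versions that we need, since they must hold uniformly in the path parameters.

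### B. Outline and Our Contributions

Section II describes the model, in which the hop cost is convex and increasing in the squared distance. Section III introduces the largest disc on which the optimal policy places no relay. Our results are the following.

- The rule given by this disc costs at most $1+(c_*+o(1))/T$ times the optimum, uniformly over all instances as the mean hop length $T$ grows (Theorem 1). It is a constant-factor approximation on every instance (Theorem 2).
- For a power-law cost with fixed exponent $\eta\ge2$, its relative loss is $O(T^{-2})$ (Theorem 3). This supports the numerical findings of [1].
- No choice of threshold improves the constant $c_*$, and the best threshold can lose more than $51\%$ (Theorem 4). The examples use steep power laws, which approximate a hard radio range.
- Under a relay budget there is no constant-factor guarantee, even for random mixtures of thresholds (Theorem 5).

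The proofs of the lemmas are in the Appendices.

## II. System Model

### A. Random Path

Let $X_k=(m_k,n_k)$ be a walk from the origin with independent steps. A step is $e_1=(1,0)$ with probability $q$ and $e_2=(0,1)$ with probability $\bar q=1-q$. The straight line is covered by [4], so by symmetry we take $1/2\le q<1$. The path ends after $G\ge1$ steps, where $G$ is independent of the walk, $\mathbb P(G>k)=\beta^k$, and $\beta=1-p\in(0,1)$.

We write $z=(m,n)$ for a point of $\mathbb Z_+^2$ and $|z|$ for its Euclidean norm. The probability that the path visits $z$ and continues is
$$w(z)=\beta^{m+n}\binom{m+n}{m}q^m\bar q^{\,n}.$$
Put $w(F)=\sum_{z\in F}w(z)$, so that $w(\mathbb Z_+^2)=1/p$. Let $v=(q,\bar q)$ and $\hat v=v/|v|$.

### B. Cost Definition

A hop of length $r$ costs $d(r)=f(r^2)$, where $f$ is positive, strictly increasing and convex on $[0,\infty)$. This includes every radial cost satisfying conditions (C1)–(C4) of [1], because the mixed derivative in (C4) is $4xyf''(x^2+y^2)$. It also includes the *power costs* $P_m+\gamma r^\eta$ with $P_m,\gamma>0$ and $\eta\ge2$.

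The mean increment of the hop cost at $z$ is
$$\Delta(z)=q\,d(|z+e_1|)+\bar q\,d(|z+e_2|)-d(|z|).$$
It is positive, nondecreasing in each coordinate, and tends to infinity with $|z|$.

### C. Deployment Policies and Problem Formulation

A sink is at the origin, and a source is placed at $X_G$. At each intermediate point, a policy may place a relay, knowing the past and knowing that the path continues. Let $C$ be the sum of the hop costs and $N$ the number of relays. An *instance* is a tuple $(p,q,d,\lambda)$ with $\lambda>0$, and its optimal cost is
$$J^*=\min\ \mathbb E[C+\lambda N].$$

Let $F\ni0$ be finite and closed under decreasing either coordinate. *Rule $F$* places a relay when the displacement from the last node leaves $F$. We denote its cost by $J(F)$. A hop of this rule is the last one with probability $p\,w(F)$, so
$$1+\mathbb EN=\frac1{p\,w(F)}.\tag{1}$$
The cost of the best distance threshold is
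$$J_{\rm dist}=\inf_{r>0}J(\{z:|z|<r\}).$$

Let $\theta$ be the unique solution of
$$\sum_z w(z)(\theta-\Delta(z))^+=\lambda+d(0).\tag{2}$$
Put $S=\{z:\Delta(z)<\theta\}$ and $\varphi=\min\{\Delta/\theta,1\}$.

**Lemma 1** (after [1]). *Rule $S$ is optimal, and*
$$J^*=\frac\theta p-\lambda=d(0)+\theta\sum_zw(z)\varphi(z).$$
*For every rule $F$,*
$$J(F)-J^*=\frac{1}{p\,w(F)}\sum_{z\in F\triangle S}w(z)\,|\Delta(z)-\theta|.$$

*Proof.* See Appendix A. ∎

Rule $S$ is the OSLA rule. Its *mean hop length*, in steps, is
$$T=w(S)=\frac{\mathbb EG}{1+\mathbb EN}\in[1,1/p].$$
We study the worst-case loss
$$\Gamma(t)=\sup\{J_{\rm dist}/J^*-1:\ \text{instances with }T\ge t\}.$$

Throughout, $\delta=\sqrt2-1$, $Z$ is standard normal, $Y=Z^2/2$, and $\langle y\rangle$ is the fractional part of $y$. Define
$$c_*=\mathbb P(\langle Y\rangle<\delta)=\sum_{i\ge0}\left(\operatorname{erf}\sqrt{i+\delta}-\operatorname{erf}\sqrt i\right)\approx0.727 .$$
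The first two terms exceed $0.637$ and $0.064$, so $c_*>2/3$.

## III. The Inscribed Disc Rule

Let $z_0$ be a point of least norm outside $S$. Put $R=|z_0|\ge1$ and $D=\{z:|z|<R\}\subseteq S$. All our upper bounds are for rule $D$, and hence also hold for $J_{\rm dist}$.

### A. The Loss of the Rule

Let $\sigma=\min\{k:|X_k|\ge R\}$ and $A=\mathbb E\beta^\sigma=p\,w(D^c)$. Define
$$U(z)=\mathbb E\sum_{k\ge0}\beta^k\big(1-\varphi(z+X_k)\big)$$
and
$$u=\frac1A\sum_{z\notin D}w(z)(1-\varphi(z))=\frac{\mathbb E[\beta^\sigma U(X_\sigma)]}{A}.$$
By Lemma 1, $J(D)-J^*=\theta Au/(p\,w(D))$ and $pJ^*\ge\theta A(1-pu)$. Therefore
$$\frac{J(D)}{J^*}-1\le\frac{u}{w(D)(1-pu)}.\tag{3}$$
Note that $1-pu>0$ is the $w$-weighted mean of $\varphi$ over $D^c$.

### B. Where the Loss Occurs

Let $M\le R$ be the larger coordinate of $z_0$, and put $V(z)=(R-\hat v\cdot z)^+$. Define two thin sets just outside the disc:
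$$\Lambda=\{z\notin D:|z+e_1|<R+1\},$$
$$\Lambda_0=\{z\notin D:|z+e_1|^2<R^2+2M+1\}\subseteq\Lambda .$$
The next lemma bounds the loss outside these sets, without reference to $f$.

**Lemma 2.** *Let $z=(m,n)\notin D$.*

1. *If $|z|\ge R+1$, then $1-\varphi(z)\le V(z)/R$.*
2. *If $z\notin\Lambda_0$, then $\varphi(z)\ge\min\{1,\ q(2m+1)/(1+2|v|R)\}$.*
3. *If $z\notin\Lambda$, then $1-\varphi(z)\le 2V(z)/(R(1-|v|))$.*
4. *We have $z+e_2\notin\Lambda$. If $m\ge|z|/2$, then also $z+e_1\notin\Lambda$.*
5. *If $z\in\Lambda_0$, then $n^2\ge2R-1\ge 2m+1$.*

*Proof.* See Appendix A. ∎

**Lemma 3.** *For any $q\in[1/2,1)$ and $R\ge1$, we have $\sigma\le3R$. The variable $W=R-\hat v\cdot X_\sigma$ exceeds $-1$. For $x\ge0$,*
$$\mathbb P(W>x)\le2e^{-x/6},\qquad \mathbb E\,\#\{k:\hat v\cdot X_k<x\}\le3x+2 .$$

*Proof.* See Appendix A. ∎

By Lemma 2(1), $S\subseteq\{z:\hat v\cdot z<R+1\}$. Thus a walk started at $z$ visits $S$ at most $3V(z)+5$ times on average. Since $\mathbb EV(X_\sigma)=\mathbb EW^+\le12$, we obtain
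$$U\le3R+5,\qquad T\le3R+5,\qquad \max\{1,T-41\}\le w(D)\le T.\tag{4}$$

## IV. Performance Guarantees

### A. Long Hops

When relays are rare, the factor $\beta^\sigma$ favours atypical paths. A small change in $q$ compensates for this.

**Lemma 4.** *If $p\le1/10$, there is a $\tilde q\in[1/2,1)$ with $|\tilde q-q|\le p$ such that, for every $h\ge0$,*
$$\frac{\mathbb E[\beta^\sigma h(X_\sigma)]}{A}\le\tilde{\mathbb E}\big[e^{5p(\tilde W+1)}h(X_\sigma)\big].$$
*Here $\tilde{\mathbb E}$ and $\tilde W$ are defined with $\tilde q$ in place of $q$, and with the same $R$.*

*Proof.* See Appendix B. ∎

**Lemma 5.** *Consider any sequence of parameters $q\in[1/2,1)$, $R$ and integers $M\le R$, with $q\to q_\infty$ and $R\to\infty$. Put $\Lambda_*=\Lambda$ if $q_\infty<1$, and $\Lambda_*=\Lambda_0$ if $q_\infty=1$. Then $\limsup\mathbb P(X_\sigma\in\Lambda_*)\le c_*$.*

*Proof.* See Appendix B. ∎

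**Theorem 1.** *For every $\varepsilon>0$ there is a $t$ such that every instance with $T\ge t$ satisfies*
$$\frac{J(D)}{J^*}\le1+\frac{c_*+\varepsilon}{T}.$$

*Proof.* Take any sequence of instances with $T\to\infty$. Then $p\to0$, and (4) gives $R\to\infty$ and $w(D)/T\to1$. By (3) it suffices to prove $\limsup u\le c_*$. Passing to a subsequence, we may assume $q\to q_\infty$.

Lemma 4 gives $u\le\tilde{\mathbb E}[H\,U(X_\sigma)]$, where $H=e^{5p(\tilde W+1)}$. By Lemma 3, $H\to1$ in $L^2(\tilde{\mathbb P})$. Since $U\le3R+5$, the event $\{\tilde W>\sqrt R\}$ contributes $o(1)$ by Cauchy–Schwarz. We work on its complement.

Write $V=V(X_\sigma)$. The unit drift vectors for $q$ and $\tilde q$ differ by at most $4p$. For any unit vector $e$,
$$|z|-e\cdot z=\tfrac12|z|\,\big|z/|z|-e\big|^2 .$$
The triangle inequality therefore gives
$$V\le2(\tilde W+1)+32Rp^2.\tag{5}$$
In particular, $V=o(R)$ and $X_\sigma/R-\hat v\to0$, uniformly on our event. We split the sum defining $U(X_\sigma)$ into two parts.

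*Points of norm at least $R+1$.* By Lemmas 2(1) and 3, these contribute at most
$$\frac VR\min\{1/p,\ 3V+2\}.$$
By (5), either $V\le4(\tilde W+1)$ or $V\le64Rp^2$. The contribution is thus at most $64p+O((\tilde W+2)^2/R)$. After multiplication by $H$, its mean tends to zero.

*Points of norm less than $R+1$.* The first coordinate of $X_\sigma$ is eventually at least $|X_\sigma|/2$. By Lemma 2(4), every later point lies outside $\Lambda$, and two East steps bring the norm to at least $R+1$. So there are at most $2/q\le4$ points of this kind on average.

At each such point outside $\Lambda_*$ we have $1-\varphi=o(1)$, uniformly. This follows from Lemma 2(3) if $q_\infty<1$, and from Lemma 2(2) if $q_\infty=1$. These points therefore contribute at most $\mathbf 1\{X_\sigma\in\Lambda_*\}+o(1)$.

Together, $u\le\tilde{\mathbb P}(X_\sigma\in\Lambda_*)+o(1)$. Since $\tilde q\to q_\infty$, Lemma 5 completes the proof. ∎

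### B. Arbitrary Instances

**Lemma 6.** *There is an absolute constant $c_0>0$ such that $1-pu\ge c_0$ in every instance.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *There is an absolute constant $K$ such that $J(D)/J^*\le1+K/T$ in every instance.*

*Proof.* Every point with $m+n<R$ is in $D$. Hence
$$w(D)\ge(1-\beta^R)/p\ge\tfrac12\min\{1/p,R\}.$$
Also $u\le\min\{1/p,3R+5\}\le16\,w(D)$. By (3) and Lemma 6, the relative loss is at most $16/c_0$. This handles bounded $T$, and Theorem 1 handles large $T$. ∎

### C. A Fixed Path-Loss Exponent

**Theorem 3.** *For power costs with exponent $\eta\ge2$, we have $J(D)/J^*\le1+K_\eta/T^2$, where $K_\eta$ depends only on $\eta$.*

*Proof.* Convexity gives
$$\Delta(z)\ge(1+2v\cdot z)f'(|z|^2),\qquad \theta\le\Delta(z_0)\le(1+2|v|R)f'((R+1)^2).$$
Thus, for $z\ne0$,
$$\varphi(z)\ge\min\left\{1,\ \frac{1+2v\cdot z}{1+2|v|R}\left(\frac{|z|}{R+1}\right)^{\eta-2}\right\}.\tag{6}$$
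Outside $D$ this yields $1-\varphi\le(V+\eta)/R$, and hence $U\le(V+\eta)(3V+5)/R$. Put $k=\lceil R\rceil\le\sigma$. Lemma 3 now gives $Au=O(\eta\beta^k/R)$.

With probability at least $1/2$ we have $m_k\ge R/2$, and then (6) gives $\varphi(X_k)\ge4^{1-\eta}$. By Lemma 1 and the monotonicity of $\varphi$,
$$pJ^*\ge\theta\beta^k\,\mathbb E\varphi(X_k)\ge\tfrac12\theta\beta^k4^{1-\eta}.$$
The relative loss $\theta Au/(pJ^*w(D))$ is therefore $O_\eta(1/(R\,w(D)))$. Finally, (4) gives $R\ge T/8$ and $w(D)\ge T/42$. ∎

## V. Matching Examples

Suppose that the radios have a hard range $L$. Near an axis, one step can increase the distance by $1$, so a safe threshold is about $L-1$. Near the diagonal, a step adds only about $1/\sqrt2$. There the optimal policy can use an extra $\delta=\sqrt2-1$ of a step. On the lattice, this margin yields a whole extra step with probability as large as $c_*$.

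Take $q=1/2$ and $L=1+k/\sqrt2$, where $k\ge1$ is an integer. No lattice point has norm $L$, since $L^2$ is irrational. Let
$$S_k=\{z:|z+e_1|<L,\ |z+e_2|<L\}.$$
Let $z_k$ be a point of least norm outside $S_k$, and let $D_k=\{z:|z|<|z_k|\}$. Write $\sigma$ and $\tau$ for the exit times from $D_k$ and $S_k$, and put $A=\mathbb E\beta^\sigma$ and $B=\mathbb E\beta^\tau$.

For $0\le p<1-1/e$, define
$$c(p)=\frac{\mathbb E\big[(1-p)^{-\lfloor Y\rfloor}\mathbf 1\{\langle Y\rangle<\delta\}\big]}{\mathbb E\big[(1-p)^{-\lfloor Y\rfloor}\big]}.$$
The density of $Y$ is $e^{-y}/\sqrt{\pi y}$. Hence $c(p)$ is well defined and continuous, with $c(0)=c_*$.

**Lemma 7.** *We have $D_k\ne S_k$ for all large $k$. If $k\to\infty$ and $p=p_k\to p_\infty\in[0,1-1/e)$, then*
$$x_k:=\frac{A-B}{pA}\to c(p_\infty).$$

*Proof.* See Appendix C. ∎

We can now state the main theorem.

**Theorem 4.**
$$\lim_{t\to\infty}t\,\Gamma(t)=c_*,\qquad e^{\sqrt2-1}-1\le\Gamma(1)<\infty .$$
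*Both lower bounds hold already for $q=1/2$ and power costs with unrestricted exponent.*

*Proof.* The upper bounds follow from Theorems 1 and 2.

For the lower bounds, fix $p$ and $k$. Take $\lambda=1$ and $d(r)=1/\eta+(r/L)^\eta$, and let $\eta\to\infty$. Then $\Delta\to0$ on $S_k$ and $\Delta\to\infty$ outside it. The divergence is uniform, because $\Delta$ is monotone and $S_k^c$ has finitely many minimal points. By (2), $\theta\to1/w(S_k)$. Thus $S=S_k$ for large $\eta$, and
$$T=\frac{1-B}{p},\qquad J^*\to\frac B{1-B}.$$

A disc that is not contained in $S_k$ contains $z_k$. By Lemma 1, its cost is at least $w(z_k)(\Delta(z_k)-\theta)$, which tends to infinity. Every other disc is contained in $D_k$, so by (1) it uses at least $A/(1-A)$ relays on average. Since $1-A\le1-B=pT$,
$$\liminf_{\eta\to\infty}\left(\frac{J_{\rm dist}}{J^*}-1\right)\ge\frac{A-B}{B(1-A)}\ge\frac{x_k}{(1-px_k)\,T}.\tag{7}$$

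Now fix $p<1-1/e$ and let $k\to\infty$. Then $B\to0$ and $T\to1/p$. By Lemma 7,
$$1+\Gamma(t)\ge\frac1{1-p\,c(p)}\qquad\text{whenever }t<1/p.\tag{8}$$
Taking $p=1/(t+1)$ gives $\liminf_{t\to\infty} t\,\Gamma(t)\ge c_*$.

Given $\lfloor Y\rfloor$, the density of $\langle Y\rangle$ is $e^{-y}$ times a decreasing function. Hence $c(p)\ge(1-e^{-\delta})/(1-e^{-1})$. Letting $p\uparrow1-1/e$ in (8) gives $1+\Gamma(1)\ge e^\delta>1.51$. ∎

*Remark.* In the examples with fixed $p$, relays are rare and expensive. The constant $c_*$ does not depend on this feature. If $p_k=o(1/k)$, then both $T$ and the optimal $\mathbb EN$ tend to infinity, and (7) still gives a loss of at least $(c_*-o(1))/T$.

## VI. The Constrained Problem

The cost comparison plotted in [1] is for the problem
$$\min\ \mathbb EC\quad\text{subject to}\quad\mathbb EN\le\rho .$$
Let $C^*(\rho)$ be its value. Let $C_{\rm dist}(\rho)$ be its value over distance rules, where the threshold may be drawn at random at the start of the deployment. Theorem 2 has no counterpart for this problem.

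**Theorem 5.** *Fix $q=1/2$, $p\in(0,1)$ and $P_m,\gamma>0$, and let $d(r)=P_m+\gamma r^\eta$. There is a sequence of budgets $\rho$ tending to zero, each with constants $a>0$ and $b>1$, such that*
$$C_{\rm dist}(\rho)/C^*(\rho)\ge a\,b^\eta\qquad\text{for all }\eta\ge2 .$$

*Proof.* Take $k$ large enough that $D_k\neq S_k$, so that $A>B$. Let $\rho=B/(1-B)$, which tends to zero as $k\to\infty$. Rule $S_k$ is feasible and all its hops are shorter than $L$. Hence
$$C^*(\rho)\le(1+\rho)(P_m+\gamma L^\eta).$$

Every disc inside $S_k$ uses at least $A/(1-A)>\rho$ relays on average. A feasible mixture must therefore choose a disc containing $z_k$ with probability at least $\alpha=1-\rho(1-A)/A>0$. Put $L'=\max_i|z_k+e_i|>L$. Under such a disc, the first hop has length at least $L'$ with probability at least $w(z_k)/2$. Thus
$$C_{\rm dist}(\rho)\ge\tfrac12\alpha\,w(z_k)\,\gamma\,(L')^\eta .$$
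Since $L>1$, the claim holds with $b=L'/L$. ∎

*Remark.* The same obstruction occurs for hops of length at most $5$. It is safe to continue from $(3,3)$, but not from the nearer point $(4,1)$. The proof then gives $b=\sqrt{26/25}$.

## VII. Conclusion

When relays are priced and the hop cost is convex and increasing in the squared distance, the optimal policy improves on the best distance threshold by at most a constant factor. For long hops, the largest possible relative gap is $(c_*+o(1))/T$. The inscribed disc attains this guarantee, and its radius can be read off from the placement set computed in [1]. Under a relay budget, the improvement is unbounded over power costs. We have not determined the exact value of $\Gamma(1)$, and our constant $K$ is not explicit.

## Appendix A. Proofs of Lemmas in Sections II and III

### A. Proof of Lemma 1

Write each hop cost as $d(0)$ plus the sum of its increments, and replace each increment by its conditional mean. Since $\mathbb EG=1/p$, every policy satisfies
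$$\mathbb E[C+\lambda N]+\lambda-\frac\theta p=\mathbb E\sum_{\text{hops}}\Big[\lambda+d(0)+\sum_z(\Delta(z)-\theta)\Big].$$
The inner sum is over the displacements from which that hop takes a step.

At the start of each hop, the remaining path is a fresh copy of the original path. The conditional mean of each bracket is therefore at least $\lambda+d(0)-\sum_z w(z)(\theta-\Delta(z))^+$, which is zero by (2). For rule $F$ this mean equals $\sum_{F\triangle S}w|\Delta-\theta|$, and the mean number of hops is given by (1). Taking $F=S$ proves optimality. The second expression for $J^*$ follows from (2) and $\sum_z w(z)=1/p$. ∎

### B. Proof of Lemma 2

The mean increment of $|z|^2$ is $\mu(z)=1+2v\cdot z$. Put $\bar\mu=1+2|v|R\ge\mu(z_0)$. Then
$$\mu(z)\ge\bar\mu-2|v|V(z)\ge\bar\mu\,(1-V(z)/R).\tag{9}$$
Let $\kappa$ be the slope of the chord of $f$ over $[R^2,R^2+2M+1]$. Chord slopes are nondecreasing in both endpoints, so $\theta\le\Delta(z_0)\le\kappa\bar\mu$.

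*Parts 1 and 2.* In Part 1, both increments at $z$ have slope at least $\kappa$. Thus $\Delta(z)\ge\kappa\mu(z)$, and (9) applies. In Part 2, the East increment has slope at least $\kappa$, so $\Delta(z)\ge\kappa q(2m+1)$.

*Part 3.* Put $\epsilon=2V(z)/(R(1-|v|))$. It suffices to prove $\Delta(z)\ge(1-\epsilon)\Delta(z_0)$. With $z$ and $z_0$ fixed, this inequality is linear in $f$. Up to a constant, $f$ is a nonnegative mixture of the functions $s\mapsto(s-x)^+$ with $x\ge0$. So we may take $f(s)=(s-x)^+$.

If $x\le|z|^2$, then $\Delta(z)=\mu(z)$ and $\Delta(z_0)\le\bar\mu$, and (9) suffices.

Suppose that $x>|z|^2$. Since $z\notin\Lambda$,
$$\Delta(z)\ge q\big((R+1)^2-x\big)^+.\tag{10}$$
If at most one of the numbers $|z_0+e_i|^2$ exceeds $x$, the right side of (10) is at least $\Delta(z_0)$, because $q\ge\bar q$.

If both exceed $x$, then $\Delta(z_0)=R^2+\mu(z_0)-x>0$. Thus $x<R^2+\bar\mu$, and (10) gives $\Delta(z)\ge R(1-|v|)$. Also, by (9),
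$$\Delta(z)\ge|z|^2+\mu(z)-x\ge\Delta(z_0)-2V(z).$$
Hence $\Delta(z_0)\le(1+\epsilon)\Delta(z)$, which proves the claim.

*Part 4.* We have $|z+e_1+e_2|^2=|z|^2+2(m+n)+2>(|z|+1)^2$. If $m\ge|z|/2$, then also $|z+2e_1|^2=|z|^2+4m+4>(|z|+1)^2$.

*Part 5.* The definition of $\Lambda_0$ forces $m<M$, so $m\le R-1$. Therefore $n^2\ge R^2-m^2\ge2R-1\ge2m+1$. ∎

### C. Proof of Lemma 3

Since $|X_k|\ge k/\sqrt2$, we have $\sigma\le3R$. Since $|X_\sigma|<R+1$, we have $W>-1$.

The component $y_k$ of $X_k$ orthogonal to $v$ is a martingale with increments of size at most $1$. If $W>0$, then $y_\sigma^2\ge R^2-(R-W)^2\ge RW$. The maximal Azuma–Hoeffding inequality gives
$$\mathbb P(W>x)\le\mathbb P\Big(\max_{k\le3R}|y_k|>\sqrt{Rx}\Big)\le2e^{-x/6}.$$
Finally, $\hat v\cdot X_k\ge m_k/\sqrt2$, and $m_k$ stays at each value for $1/q\le2$ time units on average. This gives the last bound. ∎

## Appendix B. Proofs of Lemmas in Section IV

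### A. Proof of Lemma 4

By the intermediate value theorem, there is a $\tilde q\in(\beta q,\beta q+p)$ with
$$\frac1{\tilde q}\ln\frac{\tilde q}{\beta q}=\frac1{1-\tilde q}\ln\frac{1-\tilde q}{\beta\bar q}=:a .$$
Indeed, only the left side vanishes at the left endpoint, and only the right side vanishes at the right endpoint. We have $|\tilde q-q|\le p$ and $0<a\le p/(\beta q)^2\le5p$. The function $xe^{-ax}$ increases on $[0,1]$, so $q\ge1/2$ implies $\tilde q\ge1/2$.

Put $\tilde v=(\tilde q,1-\tilde q)$. Each $k$-step path $\omega$ ending at $z$ satisfies $\beta^k\mathbb P(\omega)=e^{-a\tilde v\cdot z}\,\tilde{\mathbb P}(\omega)$. Hence
$$\mathbb E[\beta^\sigma h(X_\sigma)]=\tilde{\mathbb E}\big[e^{-a|\tilde v|(R-\tilde W)}h(X_\sigma)\big].$$
Taking $h=1$ gives $A\ge e^{-a|\tilde v|(R+1)}$. Dividing proves the lemma. ∎

### B. Proof of Lemma 5

By passing to subsequences, it suffices to treat three cases.

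**Case 1: $(2q-1)\sqrt R$ is bounded.** Put $R'=\sqrt2R$ and $\xi_k=m_k-n_k$, so that $2|X_k|^2=k^2+\xi_k^2$. We may assume that $(2q-1)\sqrt{R'}\to b$ and $\langle R'\rangle\to t$.

Since $\max_{k\le3R}|\xi_k|=O_P(\sqrt R)$, we have $\sigma=R'+O_P(1)$. Hence $\xi_\sigma=\xi_{\lfloor R'\rfloor}+O_P(1)$. By the central limit theorem, $\xi_\sigma^2/(2R')$ converges in law to $Y_b=(Z+b)^2/2$. Moreover,
$$\sqrt2|X_\sigma|=\sigma+\frac{\xi_\sigma^2}{2R'}+o_P(1),\qquad|X_\sigma+e_1|=|X_\sigma|+\frac1{\sqrt2}+o_P(1).$$
If $X_\sigma\in\Lambda$, then $0\le\sqrt2(|X_\sigma|-R)\le\delta+o_P(1)$. As $\sigma$ is an integer,
$$\limsup\mathbb P(X_\sigma\in\Lambda)\le\mathbb P\big(Y_b\in t+[0,\delta]+\mathbb Z\big).$$

By the Poisson representation of the noncentral chi-square law, $Y_b$ is a mixture of unit-scale gamma variables with shapes $1/2+i$, $i\ge0$. We bound the last probability for each shape.

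- *Shape $1/2$.* This is the law of $Y$. Its density decreases, so the density of $\langle Y\rangle$ decreases on $(0,1)$. Among sets of length $\delta$, the interval $[0,\delta]$ has the largest probability, namely $c_*$.
- *Shape $3/2$.* The density $g$ is unimodal, with maximum $\sqrt{2/(\pi e)}<1/2$. Therefore $\sum_{j\in\mathbb Z} g(y+j)\le\int g+\max g<3/2$ for every $y$. For every $t$, the probability is at most $3\delta/2<2/3$.
- *Larger shapes.* These variables are sums of one of shape $3/2$ and an independent variable. The same bound follows by conditioning.

This settles Case 1.

In the other two cases we prove the stronger bound $2/3$, by mapping typical points of $\Lambda_*$ to exits outside $\Lambda$. Let $w_0(z)=\binom{m+n}mq^m\bar q^{\,n}$. Call $y\in D$ *good* if $y+e_1\notin D\cup\Lambda$. The events that the walk visits a good point $y$ and then steps East are disjoint for different $y$. Hence
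$$\mathbb P(X_\sigma\notin\Lambda)\ge\tfrac12\sum_{y\text{ good}}w_0(y).\tag{11}$$
Optional stopping also gives
$$\mathbb E(n_\sigma-\bar q\sigma)^2=q\bar q\,\mathbb E\sigma\le3R\bar q.\tag{12}$$

**Case 2: $q_\infty<1$ and $(2q-1)\sqrt R\to\infty$.** Write $\hat v=(c,s)$ and $\zeta=s/2-(1-c)$. We have $\zeta>0$, because $s^2=(1-c)(1+c)$ and $1+c>2s$. The same holds at $q_\infty$, so $s$ and $\zeta$ are bounded away from zero.

Choose an integer $j\ge1$ with
$$s/2\le j(c-s)\le c-s/2 .$$
This is possible because the interval has length $c-s$. Note that $j=o(\sqrt R)$.

Fix $x>0$, and consider the points $z\in\Lambda$ with $|n-\bar q(m+n)|\le x\sqrt R$. By (12), the other points of $\Lambda$ have total exit probability at most $3/x^2$. Uniformly over our points,
$$z=R\hat v+O(\sqrt R),\qquad0\le|z|-R\le1-c+o(1).$$
Put $y=z+j(-1,1)$. Then $|y|^2-|z|^2=-2j(m-n)+2j^2$, so $|y|=|z|-j(c-s)+o(1)$. Each of two East steps from $y$ adds $c+o(1)$ to the norm. Thus
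$$|y|\le R-\zeta+o(1),\qquad|y+e_1|\ge R+s/2-o(1),\qquad|y+2e_1|\ge R+1+\zeta-o(1).$$
So $y$ is good for large $R$. The map $z\mapsto y$ is injective, and
$$\frac{w_0(y)}{w_0(z)}=\prod_{i=0}^{j-1}\frac{(m-i)\bar q}{(n+i+1)q}=\big(1+O(R^{-1/2})\big)^j=1+o(1).$$
Let $P=\mathbb P(X_\sigma\in\Lambda)$. Since $\mathbb P(X_\sigma=z)\le w_0(z)$, (11) gives $1-P\ge\frac12(P-3/x^2)-o(1)$. As $x$ is arbitrary, $\limsup P\le2/3$.

**Case 3: $q_\infty=1$.** Consider the points $z\in\Lambda_0$ with $|n-\bar q(m+n)|\le\bar q^{1/4}\sqrt R$. By (12), the other points of $\Lambda_0$ have total exit probability $o(1)$.

Lemma 2(5) gives $n\ge\sqrt R$. Hence $\bar q(m+n)=(1+o(1))n$, so $n=o(R)$ and $m=(1+o(1))R$. Put $y=z+(-1,1)$. For large $R$,
$$|y|^2=|z+e_1|^2-4m+2n+1<R^2.$$
Since $y+e_1=z+e_2$, Lemma 2(4) shows that $y$ is good. Also $w_0(y)/w_0(z)=m\bar q/((n+1)q)\to1$ uniformly. As in Case 2, (11) gives $\limsup\mathbb P(X_\sigma\in\Lambda_0)\le2/3$. ∎

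### C. Proof of Lemma 6

Let $Q=\{z\notin D:m\ge n\}$. By reflection, $w(Q)\ge w(D^c)/2$. On $Q$ we have $m\ge R/\sqrt2$. Since $\sqrt2q\ge|v|$, Lemma 2(2) gives $\varphi\ge1/2$ on $Q\setminus\Lambda_0$.

It therefore suffices to prove $w(Q\cap\Lambda_0)=O(w(Q\setminus\Lambda_0))$. We map each $z\in Q\cap\Lambda_0$ to a point $z'\in Q\setminus\Lambda$ with $w(z)=O(w(z'))$, using each image a bounded number of times. All constants are absolute. Write $\ell=m+n$.

If $R$ is below any fixed constant, then $\ell$ is bounded. Take $z'=(\ell,0)$, for which $w(z)\le2^\ell w(z')$. From now on $R$ is large. There are three cases, and the map is injective in each.

*(i) $n\ge m/10$.* Let $h$ be the least value of $m-n$ among the points of $Q\cap\Lambda_0$ with this $\ell$. Put
$$j=\left\lceil \frac{2R}{h+\sqrt R}\right\rceil,\qquad z'=z+j(1,-1).$$
The map is injective because $j$ depends only on $\ell$. Considering $h\le\sqrt R$ and $h>\sqrt R$ separately gives $j(h+j)\ge R+1$. Hence $|z'|^2=|z|^2+2j(m-n+j)>(R+1)^2$.

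From $2|z|^2=\ell^2+(m-n)^2$ and $R\le|z|<R+1$, we get $m-n\le h+3\sqrt R$. Also $j\le2\sqrt R+1$. Thus $j(m-n+2j)=O(R)$, while $n-j\ge R/30$. Therefore
$$\frac{w(z)}{w(z')}\le\left(\frac{m+j}{n-j}\right)^j\le\exp\frac{j(m-n+2j)}{n-j}=O(1).$$

*(ii) $n<m/10$ and $\beta\bar q(\ell+1)\ge(n+1)/10$.* Take $z'=z+e_2$, which is outside $\Lambda$ by Lemma 2(4). Then $w(z')/w(z)=\beta\bar q(\ell+1)/(n+1)\ge1/10$.

*(iii) $n<m/10$ and $\beta\bar q(\ell+1)<(n+1)/10$.* Put $j=\lfloor m/(4n)\rfloor\ge2$ and $z'=(m+1,n-j)$. Lemma 2(5) gives $n>0$ and $j\le n/8$. By Lemma 2(4), each column contains at most one point of $\Lambda$, so the map is injective. We have
$$|z'|^2\ge R^2+\tfrac32m,\qquad |z'+e_1|^2\ge R^2+\tfrac72m+3>(R+1)^2 .$$

Moving from $z$ to $(m+1,n-1)$ multiplies $w$ by at least $n/(m+1)\ge1/(4j+4)$. Each of the remaining $j-1$ downward moves starts at a height $n'$ with $7n/8\le n'<n$. It multiplies $w$ by $n'/(\beta\bar q(m+1+n'))\ge2$. Hence
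$$\frac{w(z')}{w(z)}\ge\frac{2^{j-1}}{4j+4}\ge\frac16 .\qquad∎$$

## Appendix C. Proof of Lemma 7

Clearly $|z_k|\ge L-1$. Take $m=\lfloor L\rfloor-1$, and the least $n$ with $(m+1)^2+n^2>L^2$. Then $(m,n)\notin S_k$ and $n=O(\sqrt L)$. By the minimality of $n$, $m^2+n^2\le L^2-2L+O(\sqrt L)$. Consequently
$$k\le\sqrt2|z_k|\le k+o(1).$$

We have $|X_\sigma+e_1+e_2|>|X_\sigma|+1\ge L$, so neither successor of $X_\sigma$ is in $S_k$. Thus $\tau\in\{\sigma,\sigma+1\}$, and
$$x_k=\frac{\mathbb E[\beta^{\sigma-k}\mathbf 1\{\tau>\sigma\}]}{\mathbb E[\beta^{\sigma-k}]}.\tag{13}$$

Put $\xi_k=m_k-n_k$ and $Y^{(k)}=\xi_k^2/(2k)$, which converges in law to $Y$. For each fixed integer $i$ and each $e\in\{e_1,e_2\}$,
$$\sqrt2|X_{k+i}|=k+i+Y^{(k)}+o_P(1),$$
$$\sqrt2|X_{k+i}+e|=k+i+1+Y^{(k)}+o_P(1).$$
The law of $Y$ has no atoms, and $\sqrt2L=k+1+\delta$. So, up to events of vanishing probability,
$$\{\sigma\le k+i\}=\{i+Y^{(k)}\ge0\},\qquad\{\tau\le k+i\}=\{i+Y^{(k)}\ge\delta\}.$$
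It follows that
$$(\sigma-k,\ \tau-\sigma)\Rightarrow\big(-\lfloor Y\rfloor,\ \mathbf 1\{\langle Y\rangle<\delta\}\big).$$
In particular $\mathbb P(\tau>\sigma)\to c_*>0$, so $D_k\ne S_k$ for large $k$.

Finally, let $0<j<k$. The event $\{\sigma\le k-j\}$ forces
$$\xi_{k-j}^2\ge k^2-(k-j)^2\ge2j(k-j).$$
By Hoeffding's inequality, it has probability at most $2e^{-j}$. Since $1-p_\infty>1/e$, the variables $\beta^{\sigma-k}$ are uniformly integrable. Passing to the limit in (13) gives $x_k\to c(p_\infty)$. ∎
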